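# On the Existence of Semidefinite Reformulations for Quadratic Two-Stage Problems with Worst-Case Risk

Claude

*Autonomous unpublished manuscript*

**Abstract** We study two-stage problems whose recourse cost is the maximum of a concave quadratic function over a fixed polyhedron, with objective data affine in the random vector. Risk is the worst-case expectation over the distributions that have a given compact, semidefinite representable support and whose mean satisfies given linear equations, which are assumed to hold at an interior point of the support. It is shown that the risk function is semidefinite representable for all such recourse data if and only if the support is a polytope. On every other such support in $\mathbb R^Z$, including an ellipse, some sum of at most $2Z+4$ one-sided quadratic penalties with random weights has a risk function with no semidefinite representation of any size. A second result concerns one random variable on the real line whose first $d\ge2$ moments are prescribed in the interior of the moment set. There the risk of a one-sided square plus a convex piecewise linear cost is always semidefinite representable if and only if $d\le5$.

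**Keywords** Quadratic recourse · risk measures · semidefinite representation · sums of squares

**Mathematics Subject Classification (2020)** 90C15 · 90C22 · 90C34 · 14P10

## 1 Introduction

A risk-averse two-stage problem with linear-quadratic costs can be written as

$$\text{(P)}\qquad \min_{x\in X}\ \tfrac12x'Cx+c'x+\rho(x),\qquad \rho(x):=\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[\psi(x,\tilde z)].$$

Here $X$ is a polyhedron, $C\succeq0$, and $\mathcal P$ is a set of distributions of a random vector $\tilde z$ in $\mathbb R^Z$. The recourse cost has the form introduced by Rockafellar and Wets [16],

$$\psi(x,z)=\sup_{w\in\mathcal W}\left\{w'[h(z)-T(z)x]-\tfrac12w'H(z)w\right\},\tag{1}$$

where $\mathcal W$ is a polyhedron and $h,T,H$ are affine in $z$.

Sun, Liao and Rodrigues [20] derive a conic program for (P) when $\mathcal P$ is an ambiguity set of the type of Wiesemann, Kuhn and Sim [21]. Their derivation rests on a strong dual feasibility assumption, which replaces the dual equations of the second stage by a system independent of $z$. This assumption fails for a cost as simple as $(xz)_+^2$.

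Linear recourse needs no such assumption if the size of the reformulation is disregarded. When $H=0$, the cost is a maximum of finitely many biaffine functions, and conic duality gives an exact semidefinite program for every semidefinite representable support [1, 21]. It is natural to ask for which ambiguity sets the same is true of quadratic recourse.

For some supports of high dimension a negative answer follows from known results. The matrices $A$ with $\|(Az)_+\|\le1$ on the unit ball are those for which $I-AA'$ is copositive. The tangent cone of this set at $I$ consists of the $E$ with $-(E+E')$ copositive, and the copositive cone has no semidefinite representation in order five or more, by Bodirsky, Kummer and Thom [4].

In low dimension the known results point the other way. Every convex semialgebraic set in the plane is semidefinite representable [17]. If the support is an ellipse and $w$ is unconstrained, the matrix Fejér–Riesz theorem [7] gives a representation of $\rho$. For one random variable, moment bounds on a piecewise polynomial cost with fixed breakpoints are semidefinite programs [2], and the worst-case target semivariance under two moments has a closed form [5].

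Our main result, Theorem 1, answers the question for every ambiguity set given by a compact semidefinite representable support and linear equations on the mean. Suppose $\mathcal W$ is fixed and some feasible mean is interior to the support. Then a semidefinite reformulation exists for all recourse data exactly when the support is a polytope. For every other support it fails already for a separable shortfall penalty

$$\psi(x,z)=\sum_{i=1}^W\frac{(r_i(z))_+^2}{\ell_i(z)},\tag{2}$$

where the $\ell_i$ are fixed positive affine functions and $x$ lists the coefficients of the affine functions $r_i$. Four terms suffice when the mean is unconstrained. Theorem 2 treats one variable with prescribed moments and a constant $H$ of rank one. On the real line, representability of the costs considered there is lost exactly at the sixth moment. Neither theorem uses a hypothesis from complexity theory.

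The method builds on Scheiderer's idea [18] of rescaling a uniform sum of squares identity at a generic point, in the elementary form given by Fawzi [8]. In the interior of $\mathcal W$ the constraints on $w$ are invisible, so we rescale at a generic point of a facet. This brings in fractional powers, as in [4], but only in the direction normal to the facet. The new ingredients are a polynomial that is not a sum of squares in this mixed sense, and a construction that produces it from any curved arc in a planar projection of the support.

## 2 Semidefinite representations and structural assumptions

### 2.1 Notation

An apostrophe denotes the transpose, a dot denotes the derivative in one variable, and $a_+=\max\{a,0\}$. A set is *semidefinite representable* (SDR) if it is an affine image of $\{y:M(y)\succeq0\}$ for an affine symmetric matrix function $M$. Such sets are convex and semialgebraic. The class is closed under finite intersections, affine images, affine preimages and closure [9].

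We call $\rho$ SDR if its epigraph over $X$ is SDR. Since closures of SDR sets are SDR, nothing is gained by asking only for a formula $\rho(x)=\inf\{\eta:(x,\eta)\in S\}$ with $S$ SDR. Second-order cone representability is defined likewise and implies SDR. Standard facts on semialgebraic sets are taken from [3].

### 2.2 Assumptions on the set $\mathcal P$

Except in Section 3.3, the support $\Omega\subset\mathbb R^Z$ is compact and SDR with nonempty interior, and

$$\mathcal P=\{\mathbb P:\ \mathbb P(\tilde z\in\Omega)=1,\ \ \mathbb E_{\mathbb P}[\mathcal A\tilde z]=b\},\tag{3}$$

where $\mathcal A$ is linear. We assume that $\mathcal A\mu=b$ for some $\mu\in\operatorname{int}\Omega$. If $\mathcal P$ is nonempty, this can be arranged by replacing $\Omega$ with its smallest face containing all feasible means and working in the affine hull of that face. The choice $\mathcal A=0$ gives $\rho(x)=\sup_{z\in\Omega}\psi(x,z)$.

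### 2.3 Assumptions on the recourse

The polyhedron $\mathcal W=\{w:Dw\le e\}$ is nonempty and does not depend on $z$. The functions $h,T,H$ are affine, $H(z)\succeq0$ on $\Omega$, and $\psi$ is finite on $X\times\Omega$. We call such recourse data *admissible*. As a supremum of affine functions of $z$, the function $\psi(x,\cdot)$ is convex.

For $\ell>0$ we have

$$r_+^2/\ell=\max_{w\ge0}\{2rw-\ell w^2\}.\tag{4}$$

Hence (2) is admissible, with $X$ the whole space, $\mathcal W=\mathbb R^W_+$, and $H(z)$ diagonal and positive definite on $\Omega$.

### 2.4 Some facts on convex sets

**Lemma 1**

*(i) (Klee [13]) A compact convex set whose planar projections are all polytopes is a polytope.*

*(ii) (Steinitz, see [19]) An interior point of the convex hull of a set in $\mathbb R^Z$ is interior to the convex hull of at most $2Z$ points of that set.*

*(iii) (Straszewicz, see [19]) A compact convex set is the closed convex hull of its exposed points.*

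The next observation converts a bound on expectations into a pointwise bound.

**Lemma 2** *Let $\chi$ be a real function on a set $Y\subset\mathbb R^Z$. Let $\mu$ be interior to the convex hull of $z^1,\dots,z^k\in Y$, where $\chi(z^j)\ge0$ for all $j$. If $\mathbb E[\chi]\le0$ for every finitely supported distribution on $Y$ with mean $\mu$, then $\chi\le0$ on $Y$.*

**Proof.** Given $z\in Y$, write $\mu=\alpha z+(1-\alpha)\hat\mu$. For small $\alpha>0$ the point $\hat\mu$ is a convex combination of the $z^j$. The resulting distribution has mean $\mu$, so $\alpha\chi(z)\le\mathbb E[\chi]\le0$. □

The following necessary condition for representability is known [8, 10, 18]. We include its short proof.

**Lemma 3** *Let $S$ be SDR and let $U$ be a semialgebraic set. Let $F(x;u)$ be affine in $x$, with coefficients semialgebraic in $u$, and nonnegative on $S\times U$. Then there is a finite-dimensional space $\mathcal V$ of semialgebraic functions on $U$ such that $F(x;\cdot)$ is a sum of squares of elements of $\mathcal V$ for every $x\in S$.*

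**Proof.** We may assume $S\ne\emptyset$. Write $S=\{\Pi y:M(y)\succeq0\}$ with $\Pi$ affine. Restrict $y$ to the affine hull of the feasible set and remove the common kernel of the matrices, so that $M(y)\succ0$ for some $y$. Append a diagonal entry $1$ to $M$.

By semidefinite duality, for each $u$ there is $Y(u)\succeq0$ with $F(\Pi y;u)=\langle Y(u),M(y)\rangle$ for all $y$. By semialgebraic choice, $Y$ can be taken semialgebraic. For feasible $y$, the inner product is the squared Frobenius norm of $M(y)^{1/2}Y(u)^{1/2}$. Take for $\mathcal V$ the span of the entries of $Y^{1/2}$. □

## 3 The limits of conic reformulation for problem (P)

### 3.1 An obstruction at a sign constraint

In this subsection $O$ is an open Euclidean ball. A *slack function* for a set $S$ is a function $F(x;\xi,v)$ that is affine in $x$, has bounded semialgebraic coefficients on $O\times(0,1)$, and is nonnegative there for every $x\in S$.

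The first step is Puiseux's theorem with parameters, for which see [14].

**Lemma 4** *Let $F$ be a slack function for an SDR set $S$. There are a point $\xi^0\in O$, an integer $N\ge1$, an analytic vector function $f$ on a neighborhood of $(\xi^0,0)$, and square matrices $B_x$, $x\in S$, such that*

$$F(x;\xi,\nu^N)=\|B_xf(\xi,\nu)\|^2$$

*at all points of that neighborhood with $\nu>0$. The matrices $B_x$ are bounded on bounded subsets of $S$.*

**Proof.** Take a basis of the space $\mathcal V$ in Lemma 3. By cell decomposition, the basis functions are continuous on $O_1\times(0,\delta)$ for some ball $O_1\subset O$ and some $\delta>0$. Each is a root of a squarefree polynomial with coefficients in $\mathbb R[\xi,v]$.

Write the product of the leading coefficients and discriminants of these polynomials as $v^a\Delta(\xi,v)$ with $\Delta(\cdot,0)\not\equiv0$. Choose $\xi^0\in O_1$ with $\Delta(\xi^0,0)\ne0$. On a small complex polydisc about $(\xi^0,0)$, all roots are simple when $v\ne0$, and they grow at most like a power of $1/|v|$. They become single-valued after the substitution $v=\nu^N$, where $N$ is the factorial of the largest degree. Thus every element of $\mathcal V$ becomes a holomorphic function of $(\xi,\nu)$ with at most a pole along $\nu=0$.

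Let $R$ be the set of real points with $\nu>0$ in a small polydisc in these variables. Let $\mathcal V_0$ be the space of restrictions to $R$ that are bounded. The negative Laurent coefficients of an element of $\mathcal V_0$ vanish for real $\xi$, and hence identically. So it is analytic across $\nu=0$.

Since $F(x;\cdot)$ is bounded, all functions in its sum of squares representation lie in $\mathcal V_0$. Let $f$ list an $L^2(R)$-orthonormal basis of $\mathcal V_0$. Then $F(x;\xi,\nu^N)=f'Q_xf$ with $Q_x\succeq0$. The trace of $Q_x$ equals $\int_RF(x;\xi,\nu^N)$, which is affine in $x$. Put $B_x=Q_x^{1/2}$. □

For $\kappa,\sigma>0$ define

$$P_{\kappa,\sigma}(\tau,v):=\kappa(\tau^3-\tau)^2-2\sigma(\tau-1)v+v^2.$$

The proof below uses degrees and forced zeros, in the classical manner surveyed in [15].

**Lemma 5** *For no $N\ge1$ is $P_{\kappa,\sigma}(\tau,\nu^N)$ a sum of squares of polynomials in $(\tau,\nu)$.*

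**Proof.** Suppose it equals $\|G\|^2$, where $G=\sum_jG_j(\tau)\nu^j$ is a vector of polynomials. Give $\tau$ weight $N$ and $\nu$ weight $3$. Then $P_{\kappa,\sigma}(\tau,\nu^N)$ has weighted degree $6N$. Leading parts of squares cannot cancel, so $N\deg G_j+3j\le3N$ whenever $G_j\ne0$. Hence $\deg G_0\le3$, $\deg G_j\le2$ for $j\ge1$, and $G_N$ is constant.

At $\tau=-1,0,1$ we have $P_{\kappa,\sigma}(\tau,\nu^N)=O(\nu^N)$ as $\nu\downarrow0$. So $G_j$ vanishes at these three points for every $j<N/2$. It follows that $G_0=(\tau^3-\tau)c$ for a constant vector $c$, and that $G_j=0$ for $0<j<N/2$.

Comparing coefficients of $\nu^N$ now gives

$$-2\sigma(\tau-1)-2\langle c,G_N\rangle(\tau^3-\tau)=\|G_{N/2}(\tau)\|^2,$$

where the right side is zero if $N$ is odd. The left side has degree one or three and so takes negative values, a contradiction. □

**Lemma 6** *Let $F$ be a slack function for $S$. Write $\xi=(t,w)$ with $t\in\mathbb R$, where $w$ may be absent. Suppose that for every $(\theta,w^0)\in O$ there are $\kappa,\sigma>0$ and, for all small $\varepsilon>0$, points $x_\varepsilon\in S$ and smooth curves $w_\varepsilon(t)$ with the following properties.*

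*(i) The points $x_\varepsilon$ are bounded and $w_\varepsilon(\theta)=w^0$. On a fixed neighborhood of $\theta$, each derivative of $w_\varepsilon$ is bounded uniformly in $\varepsilon$.*

*(ii) For all $\tau\in\mathbb R$ and $v>0$,*

$$\lim_{\varepsilon\downarrow0}\varepsilon^{-6}F\big(x_\varepsilon;\ \theta+\varepsilon\tau,\ w_\varepsilon(\theta+\varepsilon\tau),\ \varepsilon^3v\big)=P_{\kappa,\sigma}(\tau,v).$$

*Then $S$ is not SDR.*

**Proof.** Suppose it is, and apply the hypothesis at the point $\xi^0=(\theta,w^0)$ of Lemma 4. Put

$$G_\varepsilon(t,\nu)=B_{x_\varepsilon}f(t,w_\varepsilon(t),\nu).$$

On a fixed neighborhood of $(\theta,0)$, each derivative of $G_\varepsilon$ is bounded uniformly in $\varepsilon$. For fixed $(\tau,\nu)$, the point $(\theta+\varepsilon\tau,\varepsilon^{3/N}\nu)$ lies within $O(\varepsilon^{1/N})$ of $(\theta,0)$. Taylor's formula of order $3N$ gives

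$$\varepsilon^{-3}G_\varepsilon(\theta+\varepsilon\tau,\varepsilon^{3/N}\nu)=\hat G_\varepsilon(\tau,\nu)+O(\varepsilon^{1/N}),$$

where $\hat G_\varepsilon$ is a vector of polynomials of degree at most $3N$.

By (ii), $\|\hat G_\varepsilon(\tau,\nu)\|^2\to P_{\kappa,\sigma}(\tau,\nu^N)$ whenever $\nu>0$. Polynomials of bounded degree that are pointwise bounded on an open set have bounded coefficients. So $\hat G_\varepsilon$ converges along a sequence $\varepsilon\downarrow0$, and the limit contradicts Lemma 5. □

Both applications use the cubic $\pi_{\theta,\varepsilon}(t):=(t-\theta-\varepsilon)(t-\theta)(t-\theta+\varepsilon)$. It satisfies

$$\pi_{\theta,\varepsilon}(\theta+\varepsilon\tau)=\varepsilon^3(\tau^3-\tau),\qquad \varepsilon^2(t-\theta-\varepsilon)_+\le|\pi_{\theta,\varepsilon}(t)|.\tag{5}$$

**Example 1** Let $O$ be a bounded open interval. Let $S$ be a set of pairs $(p,r)$ of polynomials with $\deg p\le6$, $\deg r\le1$ and $r_+^2\le p$ on $O$. Suppose that, for each $\theta\in O$ and all small $\varepsilon>0$, the set $S$ contains the pair

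$$p_\varepsilon=\pi_{\theta,\varepsilon}^2,\qquad r_\varepsilon(t)=\varepsilon^2(t-\theta-\varepsilon).\tag{6}$$

By (4), $p(t)-2r(t)v+v^2$ is a slack function. By (5), Lemma 6 applies with $\kappa=\sigma=1$, so $S$ is not SDR. In particular, the set of all pairs of these degrees with $r_+^2\le p$ on a given nondegenerate interval is not SDR.

### 3.2 Mean and support information

Example 1 needs a nonnegative function with three nearby double zeros. We now produce one on an arbitrary curved support, using three penalty terms. Let $J=[-2.9,\,2.9]$, and define on the $(t,s)$-plane

$$\ell_1=1+s,\qquad \ell_2=1+s+t,\qquad \ell_3=1+s-t.$$

Each $\ell_i$ is at least $1/2$ on the parabola $s=t^2/2$.

**Lemma 7** *Suppose $\Omega$ is not a polytope. Let $z^1,\dots,z^k\in\Omega$, and let $\mathcal G$ be a neighborhood of $t^2/2$ in $C^6(J)$. There are an affine map $z\mapsto(t(z),s(z))$ and a convex, analytic, semialgebraic $g\in\mathcal G$ with $g(0)=\dot g(0)=0$, such that $s(z^j)>4$ for all $j$ and the image $K$ of $\Omega$ has the following properties.*

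*(i) $K\cap\{s\le4\}$ is the convex hull of the arc $\Gamma=\{(t,g(t)):t\in J,\ g(t)\le4\}$.*

*(ii) $|t|\le3s/4$ on $K\cap\{s\ge4\}$.*

*(iii) $\ell_1,\ell_2,\ell_3$ are positive on $K$.*

**Proof.** By Lemma 1(i), some planar projection of $\Omega$ is not a polytope. Its boundary is semialgebraic, so it is a finite union of points and analytic arcs. Not all of the arcs are segments, so the curvature is nonzero along some subarc. Choose a point of this subarc that is not the image of any $z^j$.

Take affine coordinates centered at this point, in which the projection lies in $\{s\ge0\}$ and is locally the epigraph of an analytic function $t^2/2+O(t^3)$. The origin is then its only point with $s=0$, so the part with $s\le4\delta^2$ shrinks to the origin as $\delta\downarrow0$.

Replace $(t,s)$ by $(t/\delta,s/\delta^2)$. The rescaled boundary function $g$ tends to $t^2/2$ in $C^6(J)$. For small $\delta$, it is convex, belongs to $\mathcal G$, and exceeds $4$ at both ends of $J$. Moreover $s(z^j)>4$ for all $j$, and (i) holds.

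If $(t,s)\in K$ and $s\ge4$, then $(4t/s,4)\in K$ by convexity. This gives (ii). For small $\delta$ the $\ell_i$ are positive on $\Gamma$, and (iii) follows from (i) and (ii). □

**Lemma 8** *There are a neighborhood $\mathcal G$ of $t^2/2$ in $C^6(J)$, an open ball $O\subset J\times(0,\infty)^3$ centered at a point $(0,\bar w)$, and $\sigma,\varepsilon_0>0$ with the following property. For $g\in\mathcal G$, $(\theta,w^0)\in O$ and $0\le\varepsilon<\varepsilon_0$, there exist affine functions $r_1,r_2,r_3$ of $(t,s)$, a number $\eta>0$ and a function $u\in C(J)$, all continuous in $\varepsilon$, such that*

*(i) $r_i(0,0)>0$ and $r_i(\pm3,4)<0$ for $i=1,2,3$;*

*(ii) $r_i/\ell_i=w_i^0$ at $(\theta,g(\theta))$ for $i=1,2,3$;*

*(iii) $u\ge\sigma^2$ on $J$, and at every point $(t,g(t))$ with $t\in J$,*

$$\eta-\sum_{i=1}^3\frac{r_i^2}{\ell_i}=u(t)\,\pi_{\theta,\varepsilon}(t)^2.$$

**Proof.** We first treat $g=t^2/2$ and $\theta=\varepsilon=0$. On this parabola $\ell_2\ell_3=1+s^2$, and

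$$\frac{14^2}{\ell_1}+\frac{(10+t)^2}{\ell_2}+\frac{(10-t)^2}{\ell_3}=\frac{196}{1+s}+\frac{200+124s+4s^2}{1+s^2}=396-72s-t^6\bar u,$$

where

$$\bar u=\frac{40-9s}{(1+s)(1+s^2)}.$$

Since $s\le4.205$ for $t\in J$, the function $\bar u$ is positive on $J$. Put $\omega=\sqrt{24}$ and

$$\bar r_1=14-\omega\ell_1,\quad \bar r_2=10+t-\omega\ell_2,\quad \bar r_3=10-t-\omega\ell_3,\quad \bar\eta=468-68\omega.$$

Expanding the squares and using $\omega^2(\ell_1+\ell_2+\ell_3)=72(1+s)$ gives $\bar\eta-\sum_i\bar r_i^2/\ell_i=t^6\bar u$ on the parabola. Since $4<\omega<5$, we have $\bar\eta>0$ and (i) holds. Let $q_i(t)$ be the restriction of $\bar r_i/\ell_i$ to the parabola, and put $\bar w_i=q_i(0)>0$.

Next we perturb this solution. Let $y=(r_1,r_2,r_3,\eta)\in\mathbb R^{10}$, and let $p(t)$ be the value of $\eta-\sum_ir_i^2/\ell_i$ at $(t,g(t))$. Let $\tau_1,\dots,\tau_6$ list the points $\theta-\varepsilon,\theta,\theta+\varepsilon$, each twice. Define $\Psi(y;g,\theta,\varepsilon)\in\mathbb R^9$ to consist of the three values $(r_i/\ell_i)(\theta,g(\theta))$ and the six divided differences

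$$p[\tau_1],\quad p[\tau_1,\tau_2],\quad\dots,\quad p[\tau_1,\dots,\tau_6].$$

The map $\Psi$ is polynomial in $y$, and its coefficients are continuous in $(g,\theta,\varepsilon)$ near $(t^2/2,0,0)$. At these base parameters the divided differences are the Taylor coefficients of $p$ of orders $0,\dots,5$. Thus $\Psi=(\bar w,0)$ at the solution $\bar y$ found above.

We claim that the derivative of $\Psi$ in $y$ is surjective there. The constant terms of the $r_i$ control the first three components. Keeping them fixed, and varying $\eta$ and the coefficients of $t$ and $s$, changes $p$ to first order by any linear combination of $1$, $tq_i$ and $sq_i$. We have

$$\begin{aligned}q_1&=(14-\omega)-14s+14s^2+O(s^3),\\ q_2+q_3&=(20-2\omega)+16s-20s^2+O(s^3),\\ q_2-q_3&=t\,(-18+2s+O(s^2)).\end{aligned}$$

Work modulo $t^6$. The coefficients of $sq_1,\ s(q_2+q_3)$ in the basis $s,s^2$, and those of $tq_1,\ t(q_2+q_3),\ s(q_2-q_3)$ in the basis $t,ts,ts^2$, form the matrices

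$$\begin{bmatrix}14-\omega&-14\\20-2\omega&16\end{bmatrix},\qquad\begin{bmatrix}14-\omega&-14&14\\20-2\omega&16&-20\\0&-18&2\end{bmatrix}.$$

Their determinants are $504-44\omega$ and $776\omega-9072$. Both are nonzero, which proves the claim.

By the implicit function theorem, $\Psi=(w^0,0)$ has a solution $y$ that is continuous in $(g,\theta,\varepsilon,w^0)$ near the base values and equals $\bar y$ at them. This gives (ii). Newton's interpolation formula gives $p=u\,\pi_{\theta,\varepsilon}^2$ with $u(t)=p[\tau_1,\dots,\tau_6,t]$. A divided difference of order six is continuous in its nodes and in $p\in C^6(J)$, so $u$ is uniformly close to $\bar u$. Take $\sigma^2=\frac12\min_J\bar u$. Then (i), (iii) and $\eta>0$ hold on a sufficiently small neighborhood of the base values. □

**Theorem 1** *Let $\mathcal P$ be an ambiguity set (3) satisfying the assumptions of Section 2.2. The following are equivalent.*

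*(a) $\Omega$ is a polytope.*

*(b) $\rho$ is second-order cone representable for all admissible recourse data.*

*(c) $\rho$ is SDR for all admissible recourse data.*

*(d) $\rho$ is SDR for every penalty (2) with $W\le2Z+4$ and with affine $\ell_i$ positive on $\Omega$.*

*If $\mathcal A=0$, one may take $W=4$ in (d).*

**Proof.** Suppose $\Omega$ is a polytope with vertices $z^j$. Then

$$\rho(x)=\min_{\beta,\eta}\{\langle b,\beta\rangle+\eta:\ \langle\mathcal Az^j,\beta\rangle+\eta\ge\psi(x,z^j)\ \text{ for all }j\}.$$

Indeed, the constraints extend to all of $\Omega$ by convexity of $\psi(x,\cdot)$, so the minimum is at least $\rho(x)$. By linear programming duality it is the expected cost under a member of $\mathcal P$ carried by the vertices.

By quadratic programming duality [6], $\psi(x,z^j)\le\alpha$ holds exactly when there are $v$ and $y\ge0$ with

$$H(z^j)v+D'y=h(z^j)-T(z^j)x,\qquad \tfrac12v'H(z^j)v+e'y\le\alpha.$$

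Thus (a) implies (b). Clearly (b) implies (c), and (c) implies (d). It remains to show that (d) fails when $\Omega$ is not a polytope.

*Step 1: the instance.* By Lemma 1(ii) and (iii), there are distinct exposed points $z^1,\dots,z^k$ of $\Omega$, with $k\le2Z$, whose convex hull has $\mu$ in its interior. If $\mathcal A=0$, take $k=0$ instead. Take $\mathcal G,O,\sigma,\varepsilon_0$ from Lemma 8, and then $t,s,g,K,\Gamma$ from Lemma 7. Functions of $(t,s)$ are also regarded as functions of $z$.

Consider (2) with $W=k+4$, the weights $\ell_1,\ell_2,\ell_3$ above, and all other weights equal to $1$. Suppose its risk function is SDR.

Since the $z^j$ are exposed, there are affine functions $a_j$ with $a_j\le1$ on $\Omega$ and $a_j(z^j)=1$, such that the sets $\{z\in\Omega:a_j(z)>0\}$ are pairwise disjoint and lie in $\{s>4\}$. Fix $r_{4+j}=a_j$. From now on let $x=(r_1,\dots,r_4)$ range over affine functions of $(t,s)$. On this affine slice of the decision space,

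$$\psi=\phi_x+\sum_{j=1}^k(a_j)_+^2,\qquad \phi_x:=\sum_{i=1}^3\frac{(r_i)_+^2}{\ell_i}+(r_4)_+^2,$$

and $S_1=\{x:\rho(x)\le1\}$ is SDR.

*Step 2: removing the expectation.* If $x\in S_1$, then $\psi\le1$ on $\Omega$. For $\mathcal A=0$ this is immediate. Otherwise it follows from Lemma 2 applied to $\psi-1$, since $\psi\ge1$ at each $z^j$. In particular, $\phi_x\le1$ on $K$. Conversely, if $\phi_x\le1$ on $K$ and $\phi_x=0$ on $K\cap\{s\ge4\}$, then $\psi\le1$ on $\Omega$, so $x\in S_1$.

Homogenizing a representation of $S_1$ shows that

$$S:=\{(\lambda x,\eta):\ x\in S_1,\ \lambda>0,\ \lambda^2\le\eta\}$$

is SDR. Since $\phi_{\lambda x}=\lambda^2\phi_x$ for $\lambda>0$, we obtain

$$(x,\eta)\in S\ \Longrightarrow\ \phi_x\le\eta\text{ on }K,\tag{7}$$

$$\eta>0,\quad \phi_x\le\eta\text{ on }K,\quad \phi_x=0\text{ on }K\cap\{s\ge4\}\ \Longrightarrow\ (x,\eta)\in S.\tag{8}$$

*Step 3: points of $S$.* The function $\gamma(t)=t-g(t)$ is concave, with $\gamma(0)=0$ and $\dot\gamma(0)=1$. Shrink $O$ and $\varepsilon_0$ so that $g(\theta)<4$, $|\gamma(\theta+\varepsilon)|<1$ and $\dot\gamma(\theta+\varepsilon)>0$ throughout.

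Fix $(\theta,w^0)\in O$. For small $\varepsilon>0$, take $r_1,r_2,r_3,\eta_\varepsilon,u_\varepsilon$ from Lemma 8, and put

$$r_4(t,s)=\sigma\varepsilon^2\,\frac{t-s-\gamma(\theta+\varepsilon)}{\dot\gamma(\theta+\varepsilon)},\qquad x_\varepsilon=(r_1,\dots,r_4).$$

Let $(t,s)\in K$ with $s\ge4$. By Lemmas 7(ii) and 8(i),

$$r_i(t,s)=\tfrac s4\,r_i(4t/s,4)+\left(1-\tfrac s4\right)r_i(0,0)<0,\qquad i=1,2,3.$$

Also $r_4(t,s)<0$, because $t-s\le-1$. Hence $\phi_{x_\varepsilon}=0$ on $K\cap\{s\ge4\}$.

On $\Gamma$, concavity of $\gamma$ gives $r_4\le\sigma\varepsilon^2(t-\theta-\varepsilon)$. By (5) and Lemma 8(iii),

$$(r_4)_+^2\le\sigma^2\pi_{\theta,\varepsilon}^2\le\eta_\varepsilon-\sum_{i=1}^3\frac{r_i^2}{\ell_i}.$$

So $\phi_{x_\varepsilon}\le\eta_\varepsilon$ on $\Gamma$. The same bound holds on $K\cap\{s\le4\}$ by convexity and Lemma 7(i). By (8), $(x_\varepsilon,\eta_\varepsilon)\in S$, and these points stay bounded as $\varepsilon\downarrow0$.

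*Step 4: the contradiction.* For $(t,w)\in O$ and $0<v<1$ define

$$F(x,\eta;t,w,v)=\eta-\sum_{i=1}^3(2r_iw_i-\ell_iw_i^2)-2r_4v+v^2,$$

with all $r_i$ and $\ell_i$ evaluated at $(t,g(t))$. By (4) and (7), this is a slack function for $S$.

For the point $x_\varepsilon$, let $w_\varepsilon(t)$ have components $(r_i/\ell_i)(t,g(t))$, $i=1,2,3$. Condition (i) of Lemma 6 holds by Lemma 8(ii) and the analyticity of $g$. Moreover,

$$F(x_\varepsilon,\eta_\varepsilon;t,w_\varepsilon(t),v)=u_\varepsilon(t)\,\pi_{\theta,\varepsilon}(t)^2-2r_4(t,g(t))\,v+v^2.$$

At $t=\theta+\varepsilon\tau$ we have $u_\varepsilon(t)\to u_0(\theta)>0$ and $\varepsilon^{-3}r_4(t,g(t))\to\sigma(\tau-1)$. Together with (5), this gives condition (ii) with $\kappa=u_0(\theta)$. By Lemma 6, $S$ is not SDR, a contradiction. □

### 3.3 Higher moments of one random variable

Theorem 1 uses the dependence of $H$ on $z$. When higher moments are prescribed, the obstruction appears with a constant $H$.

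Let $I$ be a nondegenerate closed interval, possibly unbounded, and let $d\ge2$. Let $m$ be an interior point of the convex hull of $\{(t,t^2,\dots,t^d):t\in I\}$. In this subsection $\mathcal P$ consists of the distributions on $I$ with $\mathbb E[\tilde z^j]=m_j$ for $j=1,\dots,d$. Consider

$$\psi(x,z)=(r(z))_+^2+\max_{0\le j\le k}a_j(z),\tag{9}$$

where $x$ lists the coefficients of the affine functions $r,a_0,\dots,a_k$. This is (1) with $\mathcal W$ the product of a half-line and a simplex, and with $H$ constant of rank one.

For a polynomial $p$ of degree at most $d$, write $L(p)$ for its expectation. This number is the same for all members of $\mathcal P$ and is linear in $p$.

**Theorem 2** *Let $I$, $d$ and $m$ be as above.*

*(a) If $I=\mathbb R$ and $d\le5$, the risk function of (9) is SDR for every $k$.*

*(b) If $d\ge6$, then for some $k\le2d$ the risk function of (9) is not SDR.*

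**Proof.** (a) We first recall the duality of Isii [12]. For fixed $x$, the worst-case expectation is a finite concave function of the moment vector, so it has a supergradient at the interior point $m$. Testing the supergradient inequality on point masses gives a polynomial $p\ge\psi(x,\cdot)$ with $L(p)=\rho(x)$. Therefore

$$\rho(x)=\min\{L(p):\ \deg p\le d,\ \ p\ge\psi(x,\cdot)\text{ on }\mathbb R\}.$$

A feasible $p$ majorizes an affine function on $\mathbb R$, so $\deg p\le4$. By (4), feasibility means that

$$p(t)-a_j(t)-2r(t)\nu^2+\nu^4\ge0\quad\text{on }\mathbb R^2,\qquad j=0,\dots,k.$$

By Hilbert's theorem [11], a polynomial of degree at most four in two variables is nonnegative exactly when it is a sum of squares of quadratics. This is a semidefinite representable condition on its coefficients, which are affine in $(p,x)$.

(b) By Lemma 1(ii), there are $t_1,\dots,t_k\in I$, with $k\le2d$, such that $m$ is interior to the convex hull of their moment vectors. After a small perturbation they lie in the interior of $I$. Choose a bounded open interval $O\subset I$ to the right of all of them.

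Suppose $\rho$ is SDR. Given $p$ of degree at most six, put $a_0=0$, and for $j\ge1$ let $a_j$ be the tangent line of $p$ at $t_j$. These functions are linear in $p$, so

$$S=\{(p,r):\ \rho(r,a_0,\dots,a_k)\le L(p)\}$$

is SDR. Let $(p,r)\in S$. Since $\psi\ge p$ at each $t_j$, Lemma 2 applied on the moment curve gives $\psi\le p$ on $I$. In particular, $r_+^2\le p$ on $O$.

Now fix $\theta\in O$ and consider the pair (6). At $\varepsilon=0$, the polynomial $p_0=(t-\theta)^6$ is strictly convex and has positive second derivative at $t_j$. Hence, for $j\ge1$, the difference $p_0-a_j$ is $(t-t_j)^2$ times a strictly positive monic quartic. Since $t_j<\theta$, the line $a_j$ has negative slope, and $a_j(\theta)=-5(\theta-t_j)^6<0$. All these properties persist for small $\varepsilon$.

For $t\le\theta$, it follows that $\psi=\max_ja_j\le p_\varepsilon$. For $t\ge\theta$, it follows from (5) that $\psi=(r_\varepsilon)_+^2\le p_\varepsilon$. Thus $(p_\varepsilon,r_\varepsilon)\in S$, which contradicts Example 1. □

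## 4 Concluding remarks

Among the ambiguity sets (3), only those with a polytope as support give exact semidefinite reformulations for all admissible quadratic recourse. The counterexamples have affine data, a positive definite $H(z)$, and an optimal recourse action for every decision. Some further restriction, such as the dual feasibility assumption of [20], is therefore needed for a reformulation to exist at all.

The positive half of Theorem 1 does not extend to a random polyhedron $\mathcal W(z)$, which [20] allows. With a scalar $z$, the constraints $w_0=1$ and $w_j=zw_{j-1}$, $j=1,\dots,6$, make $(r(z))_+^2-p(z)$ a recourse cost for any sextic $p$. If $\mathcal P$ consists of all distributions on $[0,1]$, then $\{\rho\le0\}$ is not SDR by Example 1.

Three questions are not settled here: which supports are allowed when $H$ is required to be constant, whether Theorem 2(a) holds on bounded intervals, and whether cones that are not SDR, such as the exponential cone, can represent the risk functions constructed above.

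## References

1. D. Bertsimas, X. V. Doan, K. Natarajan, and C.-P. Teo. Models for minimax stochastic linear optimization problems with risk aversion. Math. Oper. Res. **35** (2010) 580-602.
2. D. Bertsimas and I. Popescu. On the relation between option and stock prices: a convex optimization approach. Oper. Res. **50** (2002) 358-374.
3. J. Bochnak, M. Coste, and M.-F. Roy. Real Algebraic Geometry. Springer, Berlin (1998).
4. M. Bodirsky, M. Kummer, and A. Thom. Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312 (2022).
5. L. Chen, S. He, and S. Zhang. Tight bounds for some risk measures, with applications to robust portfolio selection. Oper. Res. **59** (2011) 847-865.
6. W. S. Dorn. Duality in quadratic programming. Quart. Appl. Math. **18** (1960) 155-162.
7. M. A. Dritschel and J. Rovnyak. The operator Fejér-Riesz theorem. Oper. Theory Adv. Appl. **207** (2010) 223-254.
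8. H. Fawzi. The set of separable states has no finite semidefinite representation except in dimension $3\times2$. Comm. Math. Phys. **386** (2021) 1319-1335.
9. J. Gouveia and T. Netzer. Positive polynomials and projections of spectrahedra. SIAM J. Optim. **21** (2011) 960-976.
10. J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. Math. Oper. Res. **38** (2013) 248-264.
11. D. Hilbert. Über die Darstellung definiter Formen als Summe von Formenquadraten. Math. Ann. **32** (1888) 342-350.
12. K. Isii. On sharpness of Tchebycheff-type inequalities. Ann. Inst. Statist. Math. **14** (1962) 185-197.
13. V. Klee. Some characterizations of convex polyhedra. Acta Math. **102** (1959) 79-107.
14. W. Pawłucki. Le théorème de Puiseux pour une application sous-analytique. Bull. Polish Acad. Sci. Math. **32** (1984) 555-560.
15. B. Reznick. Some concrete aspects of Hilbert's 17th problem. Contemp. Math. **253** (2000) 251-272.
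16. R. T. Rockafellar and R. J-B. Wets. A Lagrangian finite generation technique for solving linear-quadratic problems in stochastic programming. Math. Program. Study **28** (1986) 63-93.
17. C. Scheiderer. Semidefinite representation for convex hulls of real algebraic curves. SIAM J. Appl. Algebra Geom. **2** (2018) 1-25.
18. C. Scheiderer. Spectrahedral shadows. SIAM J. Appl. Algebra Geom. **2** (2018) 26-44.
19. R. Schneider. Convex Bodies: The Brunn-Minkowski Theory, 2nd edition. Cambridge University Press (2014).
20. J. Sun, L.-Z. Liao, and B. Rodrigues. Quadratic two-stage stochastic optimization with coherent measures of risk. Math. Program. **168** (2018) 599-613.
21. W. Wiesemann, D. Kuhn, and M. Sim. Distributionally robust convex optimization. Oper. Res. **62** (2014) 1358-1376.
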